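# A SHORT PROOF OF THE CRITERION FOR JIANG'S ASYMPTOTIC DISTRIBUTION OF THE LARGEST SAMPLE CORRELATION

Claude

*Autonomous unpublished manuscript*

Let $L_n$ be the largest absolute correlation between two columns of an $n\times p_n$ matrix of nondegenerate i.i.d. random variables with finite variance, where $p_n$ is of the same order as $n$. Li, Qi, and Rosalsky proved that Jiang's extreme value limit for $L_n$, the weak law $(n/\log n)^{1/2}L_n\to2$, and an integral condition on the common distribution are equivalent. We give a short, elementary proof of the whole equivalence, which does not rely on the earlier version of the theorem under a moment of order $2+\delta$. Necessity follows by counting the rows that contain a large product. Sufficiency follows from one application of Lindeberg's replacement method.

## 1. Introduction and the main result

The purpose of this paper is to prove directly the theorem with which Li, Qi, and Rosalsky [7] settled the second moment problem for the largest entry of a sample correlation matrix. Let $X$ and $X_{k,i}$, $k,i\ge1$, be nondegenerate i.i.d. random variables. Let $p=p_n\ge2$ be integers with $p_n\asymp n$, meaning that both $p_n/n$ and $n/p_n$ are bounded. Put $\overline X_i=n^{-1}\sum_{k=1}^nX_{k,i}$ and

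$$
\hat\rho_{i,j}=\frac{\sum_{k=1}^n(X_{k,i}-\overline X_i)(X_{k,j}-\overline X_j)}{\sqrt{\sum_{k=1}^n(X_{k,i}-\overline X_i)^2}\sqrt{\sum_{k=1}^n(X_{k,j}-\overline X_j)^2}},\qquad L_n=\max_{1\le i<j\le p}|\hat\rho_{i,j}|,
$$

with $0/0=0$. We also write

$$
X_i=X_{1,i},\qquad F(x)=\mathbb P(|X|\le x),\qquad a_n=4\log p-\log\log p,\qquad b_n=\sqrt{n\log n}.
$$

Jiang [4] proposed $L_n$ as a statistic for testing whether the components of a high-dimensional population are uncorrelated. Using Chen–Stein Poisson approximation, he showed that

$$
\lim_{n\to\infty}\mathbb P(nL_n^2-a_n\le t)=\Lambda(t):=\exp\Big\{-\frac{e^{-t/2}}{\sqrt{8\pi}}\Big\},\qquad t\in\mathbb R, \tag{1.1}
$$

when $n/p_n$ converges and $\mathbb E|X|^r<\infty$ for some $r>30$. Zhou [14] reduced the moment assumption to $\mathbb P(|X_1X_2|\ge x)=o(x^{-6})$, and Liu, Lin, and Shao [10] reduced it to $\mathbb P(|X_1X_2|\ge x)=o(x^{-6}\log^3x)$. For $X$ with a finite moment of order $2+\delta$, Li, Liu, and Rosalsky [6, Theorem 2.6] proved that (1.1) is equivalent to each of

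$$
J_n:=n^2\int_{\sqrt{b_n}}^\infty\big(F^{n-1}(x)-F^{n-1}(b_n/x)\big)\,dF(x)\to0 \tag{1.2}
$$

and

$$
\Big(\frac n{\log n}\Big)^{1/2}L_n\xrightarrow{\mathbb P}2. \tag{1.3}
$$

Li, Qi, and Rosalsky [7, Theorem 1.1] then removed the $\delta$.

**THEOREM 1.1.** *If $X$ is nondegenerate, $\mathbb EX^2<\infty$, and $p_n\asymp n$, then (1.1), (1.2), and (1.3) are equivalent.*

The proof in [7] uses seven lemmas, involving symmetrization, the Baum–Katz theorem, and Lévy's inequality, to deduce from (1.3) that $\mathbb E|X|^r<\infty$ for $0<r<8/3$. It then appeals to [6, Theorem 2.6] for both nontrivial implications. The proof below replaces the seven lemmas and the appeal to [6]. It also needs no Poisson approximation or moderate deviation theorem.

We work with the condition

$$
n\,\mathbb P\Big(\max_{1\le i<j\le n}|X_iX_j|>b_n\Big)\to0. \tag{1.4}
$$

A row containing a large product produces a large correlation whenever the other rows behave typically in the two columns concerned. This makes (1.4) necessary. Conversely, for standardized $X$ the products $X_iX_j$, $i<j$, are uncorrelated, so their Gaussian counterparts are independent. Under (1.4) we can substitute these counterparts one row at a time, and (1.1) becomes the limit law for a maximum of independent normal variables.

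Several ingredients come from earlier work. A summable form of (1.4) appears in Li and Rosalsky [8]. Its connection with the integral in (1.2) and with the moments of $X$ goes back to [6, Remarks 2.3 and 2.4].

The closest precedent for Lemma 2.3 is an argument of Shao and Zhou [12, proof of Theorem 2.1(ii)], who separate the first row from the others in fixed, disjoint pairs of columns; see also [7, Lemma 2.7]. For $p\asymp n$, their tail estimate is already implied by $\mathbb EX^2<\infty$. We use every row and let each row select its own pair of columns, which gives the exact condition.

Lemma 2.4 combines Lindeberg's method [9] with a smoothed maximum, following Chatterjee [1] and Chernozhukov, Chetverikov, and Kato [2]. Weighted derivative bounds related to ours occur in [2, 3], and Wu, Guo, and Zhou [13] combine replacement with exponential tilting. Jiang and Pham [5] apply Gaussian approximation to largest correlations. Here the summands may be much larger than the smoothing scale, and estimate (2.6) is designed to allow this.

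Section 2 contains four lemmas, and Section 3 deduces the theorem from them.

## 2. Preliminary lemmas

Throughout, $n$ is sufficiently large, $C$ denotes constants independent of $n$, and $x^*=\min(|x|,\sqrt n)$. The first lemma shows that (1.4) is insensitive to location, scale, row length, and the cap at $\sqrt n$.

**LEMMA 2.1.** *Suppose that, for some $c>0$ and some integers $m_n\asymp n$,*

$$
n\,\mathbb P\Big(\max_{i<j\le m_n}X_i^*X_j^*>cb_n\Big)\to0. \tag{2.1}
$$

*Then*

(i) *$\mathbb P(|X|>\sqrt{cb_n})=o(n^{-3/2})$ and $\mathbb E|X|^5<\infty$;*

(ii) *for all $\mu\in\mathbb R$, $\epsilon>0$, and integers $m_n'\asymp n$,*

$$
n\,\mathbb P\Big(\max_{i<j\le m_n'}|(X_i-\mu)(X_j-\mu)|>\epsilon b_n\Big)\to0.
$$

*In particular, (1.4) implies* (i) *with $c=1$, and* (ii).

PROOF. (i) Let $\theta=\mathbb P(|X|>\sqrt{cb_n})$. Since $cb_n<n$, the event in (2.1) occurs if each half of the row contains an entry of absolute value greater than $\sqrt{cb_n}$. Hence $(1-e^{-\lfloor m_n/2\rfloor\theta})^2=o(1/n)$, and so $\theta=o(n^{-3/2})$. For large $x$, the choice $n=\lfloor x^{11/3}\rfloor$ gives $\sqrt{cb_n}\le x$. Thus $\mathbb P(|X|>x)=o(x^{-11/2})$, and $\mathbb E|X|^5<\infty$.

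(ii) Let $g(m,s)=\mathbb P(\max_{i<j\le m}|(X_i-\mu)(X_j-\mu)|>s)$. By (i), $\max_{i\le m_n}|X_i|\le\sqrt n$ outside an event of probability $O(n^{-3/2})$. When this bound holds, the cap is inactive and the shift by $\mu$ changes each product by at most $2|\mu|\sqrt n+\mu^2\le b_n$. Therefore $g(m_n,(c+1)b_n)=o(1/n)$.

Apply this with $k=\lfloor\eta n\rfloor$ in place of $n$, where $\eta>0$ is so small that $(c+1)b_k\le\epsilon b_n$. We get $g(m_k,\epsilon b_n)=o(1/n)$. Finally, for $2\le m\le m'$,

$$
g(m,s)\le g(m',s)\le\frac{m'(m'-1)}{m(m-1)}\,g(m,s),
$$

because a uniformly chosen $m$-subset of $\{1,\dots,m'\}$ contains a given pair with probability $m(m-1)/(m'(m'-1))$. Since $m_k\asymp m_n'$, we may replace $m_k$ by $m_n'$. □

**LEMMA 2.2.** *Conditions (1.2) and (1.4) are equivalent.*

PROOF. Let $A$ be the event in (1.4), and let $E=A\cap\{|X_1|=\max_{i\le n}|X_i|\}$. Given $|X_1|=x>0$, the event $E$ occurs exactly when $b_n/x<\max_{2\le i\le n}|X_i|\le x$, which requires $x>\sqrt{b_n}$. Hence $J_n=n^2\mathbb P(E)$.

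By symmetry, $\mathbb P(E)\ge\mathbb P(A)/n$, while the part of $E$ on which $|X_1|$ is the unique maximum has probability at most $\mathbb P(A)/n$. On the rest of $E$, both $|X_1|$ and some other $|X_i|$ exceed $\sqrt{b_n}$. Thus

$$
n\mathbb P(A)\le J_n\le n\mathbb P(A)+n^3\,\mathbb P\big(|X|>\sqrt{b_n}\big)^2.
$$

Under (1.4), the last term tends to $0$ by Lemma 2.1(i). □

The next lemma gives necessity using only the second moment.

**LEMMA 2.3.** *If $\mathbb EX=0$, $\mathbb EX^2=1$, and $\mathbb P(L_n>3b_n/n)\to0$, then (2.1) holds with $m_n=p_n$ and $c=18$.*

PROOF. Let $A_k$ be the event that $X_{k,i}^*X_{k,j}^*>18b_n$ for some $i<j\le p$. The events $A_1,\dots,A_n$ are independent and have a common probability $q$. We must show that $nq\to0$.

On $A_k$, select the lexicographically first such pair $(i,j)$. Let $B_k\subseteq A_k$ be the event that, for this pair and with sums over the other $n-1$ rows,

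$$
\Big|\sum_{l\ne k}X_{l,i}\Big|,\ \Big|\sum_{l\ne k}X_{l,j}\Big|,\ \Big|\sum_{l\ne k}X_{l,i}X_{l,j}\Big|\le b_n,
\qquad
\sum_{l\ne k}X_{l,i}^2,\ \sum_{l\ne k}X_{l,j}^2\le2n.
$$

For a fixed pair, these inequalities hold with a probability $\pi_n\to1$, by Chebyshev's inequality and the weak law of large numbers. The selected pair depends only on row $k$, so $\mathbb P(B_k)=\pi_nq$.

On $B_k$, put $x=X_{k,i}$ and $y=X_{k,j}$. Since $x^*y^*>18b_n$, we have $|x|,|y|\ge1$ and $|xy|>18b_n$. The numerator of $\hat\rho_{i,j}$ therefore has absolute value at least

$$
|xy|-b_n-\frac{(|x|+b_n)(|y|+b_n)}n\ge|xy|\Big(1-\frac1{18}-\frac{1+3b_n}n\Big)\ge\frac{|xy|}2.
$$

As $|x|/\sqrt{x^2+2n}\ge x^*/\sqrt{3n}$, it follows that on $B_k$

$$
L_n\ge\frac{|xy|}{2\sqrt{(x^2+2n)(y^2+2n)}}\ge\frac{x^*y^*}{6n}>\frac{3b_n}n.
$$

Let $N$ count the events $B_k$ that occur. Then $\mathbb EN=\pi_nnq$, and $\mathbb EN^2\le nq+(nq)^2$ because $B_k\subseteq A_k$. By the Cauchy–Schwarz inequality,

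$$
\pi_n^2\,\frac{nq}{1+nq}\le\mathbb P(N>0)\le\mathbb P(L_n>3b_n/n)\to0.
$$

Hence $nq\to0$. □

The last lemma gives sufficiency. We write $\|\cdot\|$ for the maximum norm on $\mathbb R^d$, where $d=p(p-1)/2$.

**LEMMA 2.4.** *For each $n$, let $Z^{(1)},\dots,Z^{(n)}$ be independent copies of a random vector $Z\in\mathbb R^d$ with mean zero and identity covariance matrix. Suppose that*

$$
\max_j\mathbb E|Z_j|^3\le C\qquad\text{and}\qquad n\,\mathbb P(\|Z\|>b_n/8)\to0.
$$

*Then $S=n^{-1/2}\sum_kZ^{(k)}$ satisfies $\mathbb P(\|S\|^2-a_n\le t)\to\Lambda(t)$ for every $t\in\mathbb R$.*

PROOF. Fix $t$, and let $u=u_n>0$ be any sequence with

$$
u^2=a_n+t+o(1). \tag{2.2}
$$

Then $u\sim2\sqrt{\log n}$ and $de^{-u^2/2}\sim\frac12e^{-t/2}\sqrt{\log n}$. If $G$ is standard normal in $\mathbb R^d$, the relation $\mathbb P(|G_1|>u)\sim2e^{-u^2/2}/(u\sqrt{2\pi})$ gives

$$
\mathbb P(\|G\|\le u)=\big(1-\mathbb P(|G_1|>u)\big)^d\to\Lambda(t). \tag{2.3}
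$$

*Step 1: Smoothing.* For vectors in $\mathbb R^d$, write $x_{-j}=-x_j$ and let $j$ range over $\pm1,\dots,\pm d$. Set

$$
\beta=\log^2n,\qquad w_j=e^{\beta(x_j-u)},\qquad T=\sum_jw_j,\qquad f(x)=e^{-T}.
$$

Let $\delta=3/\log n$. Then $T\le2dn^{-3}$ if $\|x\|\le u-\delta$, and $T>n^3$ if $\|x\|>u+\delta$. Thus, uniformly in $x$,

$$
I\{\|x\|\le u-\delta\}-o(1)\le f(x)\le I\{\|x\|\le u+\delta\}+o(1). \tag{2.4}
$$

The sequences $u\pm\delta$ also satisfy (2.2), so (2.3) and (2.4) give $\mathbb Ef(G)\to\Lambda(t)$. It is enough to prove that

$$
\mathbb Ef(S)-\mathbb Ef(G)\to0, \tag{2.5}
$$

since the lemma then follows from (2.4) with the two choices $u=\sqrt{a_n+t}\pm\delta$.

*Step 2: Taylor expansion.* Let $D_r(x,z)$ and $T_r$ denote the $r$th derivatives of $f$ and $T$ at $x$ in the direction $z$. Then

$$
D_1=-T_1e^{-T},\qquad D_2=(T_1^2-T_2)e^{-T},\qquad D_3=(-T_1^3+3T_1T_2-T_3)e^{-T}.
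$$

Put $V=\beta^3\sum_jw_j|z_j|^3$. Since $T_r=\beta^r\sum_jw_jz_j^r$, Hölder's inequality gives $|T_r|\le T^{1-r/3}V^{r/3}$ for $r=1,2,3$. Hence

$$
|D_r|\le C(1+T)^2e^{-T}V^{r/3}\le C\big(e^{-T/2}V\big)^{r/3}.
$$

Because $w_j\le T$ and $u\le\beta$, we have $w_je^{-T/2}\le\min(1,w_j)\le w_j^{u/\beta}$. Therefore

$$
|D_r(x,z)|\le CH(x,z)^{r/3},\qquad\text{where}\quad H(x,z)=\beta^3\sum_j|z_j|^3e^{u(x_j-u)}. \tag{2.6}
$$

Let $\tau=\frac18\sqrt{\log n}$, so that $e^{u\tau}=n^{1/4+o(1)}$, and write $\tilde z=zI\{\|z\|\le\tau\}$. For all $x$ and $z$,

$$
\big|f(x+\tilde z)-f(x)-D_1(x,z)-\tfrac12D_2(x,z)\big|\le Ce^{u\tau}H(x,z)+CI\{\|z\|>\tau\}, \tag{2.7}
$$

$$
e^{u\tilde z_j}\le1+uz_j+\tfrac12u^2z_j^2+e^{u\tau}u^3|z_j|^3+I\{\|z\|>\tau\}. \tag{2.8}
$$

Indeed, if $\|z\|\le\tau$, both follow from Taylor's formula, since $H(x+sz,z)\le e^{u\tau}H(x,z)$ for $0\le s\le1$. If $\|z\|>\tau$, then $\tilde z=0$. In that case (2.7) follows from (2.6) and $H^{r/3}\le1+H$, and (2.8) follows from $1+s+s^2/2>0$.

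*Step 3: Replacement.* Let $Y^{(k)}=Z^{(k)}/\sqrt n$. Write $G=\sum_{k=1}^nU^{(k)}$, where the $U^{(k)}$ are i.i.d. $N(0,I_d/n)$ and independent of the $Y^{(k)}$. If $Y$ is any one of these $2n$ vectors, then it has mean zero and covariance matrix $I_d/n$, and

$$
\max_j\mathbb E|Y_j|^3\le Cn^{-3/2},\qquad\mathbb P(\|Y\|>\tau)=o(1/n).
$$

For the normal vectors, the last probability is at most $2de^{-n\tau^2/2}$.

Fix $k$ and put $W=\sum_{l<k}\tilde Y^{(l)}+\sum_{l>k}\tilde U^{(l)}$. The following estimates are uniform in $j$ and $k$. By (2.8),

$$
\mathbb Ee^{u\tilde Y_j}\le1+\frac{u^2}{2n}+o(1/n),\qquad\text{and so}\qquad\mathbb Ee^{uW_j}\le Ce^{u^2/2}.
$$

For $Y=Y^{(k)}$ or $Y=U^{(k)}$, independence of $W$ and $Y$ now gives

$$
e^{u\tau}\,\mathbb EH(W,Y)\le Ce^{u\tau}\beta^3n^{-3/2}\,de^{-u^2/2}=n^{-5/4+o(1)}=o(1/n).
$$

Moreover, $\mathbb ED_1(W,Y)$ and $\mathbb ED_2(W,Y)$ are the same for the two choices of $Y$, since these have the same mean and covariance matrix. Thus (2.7) yields

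$$
\mathbb Ef(W+\tilde Y^{(k)})-\mathbb Ef(W+\tilde U^{(k)})=o(1/n).
$$

Summing over $k$, we obtain $\mathbb Ef(\sum_k\tilde Y^{(k)})-\mathbb Ef(\sum_k\tilde U^{(k)})\to0$. With probability tending to $1$, truncation changes none of the $2n$ vectors. Since $0\le f\le1$, this proves (2.5). □

## 3. Proof of Theorem 1.1

By Lemma 2.2, we may replace (1.2) by (1.4). By Lemma 2.1(ii), condition (1.4) is preserved by every map $X\mapsto(X-\mu)/\sigma$ with $\sigma>0$. The inverse of such a map has the same form, and these maps leave $L_n$ unchanged. We may therefore assume that $\mathbb EX=0$ and $\mathbb EX^2=1$.

*(1.1) implies (1.3).* This holds because $a_n/\log n\to4$.

*(1.3) implies (1.4).* Lemma 2.3 gives (2.1). Now apply Lemma 2.1(ii) with $\mu=0$, $\epsilon=1$, and $m_n'=n$.

*(1.4) implies (1.1).* Let $Z^{(k)}=(X_{k,i}X_{k,j})_{i<j\le p}$. These vectors are i.i.d. with mean zero and identity covariance matrix. By Lemma 2.1, $\mathbb E|X|^5<\infty$ and $n\mathbb P(\|Z^{(1)}\|>b_n/8)\to0$. Each coordinate has third absolute moment $(\mathbb E|X|^3)^2$. Hence Lemma 2.4 shows that $\|S\|^2-a_n$ has limiting distribution function $\Lambda$, where

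$$
S_{i,j}=n^{-1/2}\sum_{k=1}^nX_{k,i}X_{k,j}.
$$

In particular, $\|S\|=O_{\mathbb P}(\sqrt{\log n})$.

It remains to compare $\|S\|$ with $\sqrt nL_n$. We have

$$
\sqrt n\,\hat\rho_{i,j}=\frac{S_{i,j}-\sqrt n\,\overline X_i\overline X_j}{s_is_j},\qquad s_i^2=\frac1n\sum_{k=1}^nX_{k,i}^2-\overline X_i^2. \tag{3.1}
$$

We use the classical moment inequality [11, Theorem 2.10]: for i.i.d. centered variables $\xi_k$ and $r\ge2$,

$$
\mathbb E\Big|\frac1n\sum_{k=1}^n\xi_k\Big|^r\le C_r\,n^{-r/2}\,\mathbb E|\xi_1|^r.
$$

When $\mathbb E|\xi_1|^r<\infty$, Markov's inequality and a union bound show that the largest absolute value of $p$ such averages is $O_{\mathbb P}(n^{1/r-1/2})$. Apply this to $X$ with $r=5$, and to $X^2-1$ with $r=5/2$. We obtain

$$
\sqrt n\max_{i\le p}\overline X_i^2=O_{\mathbb P}(n^{-1/10}),\qquad\max_{i\le p}|s_i^2-1|=O_{\mathbb P}(n^{-1/10}).
$$

By (3.1), $nL_n^2-\|S\|^2=O_{\mathbb P}(n^{-1/10}\log n)$, and (1.1) follows. □
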